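# A short proof of the convergence rate for high dimensional single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radchenko (2015) established a rate of convergence for an $L_1$ constrained spline estimator of a sparse single index model, using a preliminary consistency theorem, entropy bounds, chaining and peeling. This paper derives the rate from one Gaussian comparison and Markov's inequality. The argument also removes the $\log n$ factors from the rate and weakens the growth conditions. The curvature assumption is taken in the form in which the original proof uses it. A separate result shows that its printed form can never hold, and that the obvious repair of the printed form is insufficient.

*Keywords:* Single index model; Sparsity; B-splines; Sudakov–Fernique inequality

## 1. Introduction

Regression with many predictors becomes manageable when the response depends on them through one sparse linear combination. The corresponding model is

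$$Y_i=f^*(X_i^T\alpha^*)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the link $f^*$ is unknown and $\alpha^*\in\mathbb R^p$ has $s$ nonzero entries. The sum of squares is not convex in the index coefficients, so the usual Lasso theory [4] does not apply.

Radchenko [11] proposed the HD-SIM estimator, which fits a cubic spline link under an $L_1$ constraint on the index. The main result of that paper, its Theorem 2, gives a rate for both components and allows $p$ to grow much faster than $n$. The proof first obtains consistency from a global entropy bound and a chaining inequality. It then establishes a local entropy bound, applies the chaining inequality on each of a sequence of shells, and sums the tail probabilities.

We know of no other proof of that theorem. Related work concerns different estimators. Alquier and Biau [1] use PAC-Bayesian methods, and Neykov et al. [10] study the linear Lasso with Gaussian predictors. Dai et al. [6] analyze an iterative method for monotone links. Balabdaoui et al. [2] and Kuchibhotla and Patra [7] treat monotone and smoothing spline fits by entropy methods. On the probabilistic side, the closest result is Maurer's chain rule [9] for Gaussian averages of composite classes. It rests on majorizing measures and is not used here.

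This paper makes two contributions.

1. The rate theorem is proved without covering numbers, chaining or a consistency step. Each error vector is divided by its squared length, rounded upwards. The resulting set is a Lipschitz image of an explicit set whose Gaussian average follows from Hölder's inequality.
2. The same argument gives a sharper rate under weaker growth conditions.

Several ideas are borrowed. The choice of tuning parameter, the basic inequality and the derivative bound for candidate links come from [11]. Comparing a two-parameter process with a sum of linear processes is the idea behind Chevet's inequality [5]. Weights rounded to a geometric grid appear in Bartlett et al. [3].

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A lists the assumptions, and Appendices B and C contain the entire proof. Appendix D concerns only the formulation of the assumptions.

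## 2. Methodology

The predictors are deterministic and form the $n\times p$ matrix $X$. We scale $\alpha^*$ so that $\|\alpha^*\|_1=1$, denote its support by $\mathcal A^*$, and put $\mathbf f^*=(f^*(X_i^T\alpha^*))_{i\le n}$. The empirical distribution of the values $X_i^T\alpha^*$ is $Q_n$. We write $\|\cdot\|$ for the Euclidean norm, $(x,x')_n=x^Tx'/n$ and $\|x\|_n^2=(x,x)_n$. The quantities $p$, $s$ and $d$ may depend on $n$. The symbol $\lesssim$ hides constants that do not.

Let $b_1,\dots,b_d$ be the normalized cubic B-splines for the partition of $[0,1]$ into $d-3$ equal cells, continued as constants outside $[0,1]$. Put $\phi_\beta=\sum_k\beta_kb_k$.

The knots of an index vector $\alpha$ are placed on the range $[a_\alpha,a_\alpha+\ell_\alpha]$ of the values $X_i^T\alpha$. We keep two conventions of [11], which involve small constants $\epsilon_0,\epsilon_1>0$. The length $\ell_\alpha$ is raised to $\epsilon_0$ if it is smaller, and $\alpha$ uses the interval of $\alpha^*$ whenever $\|X(\alpha-\alpha^*)\|_\infty\le\epsilon_1$. Define

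$$u_i(\alpha)=\frac{X_i^T\alpha-a_\alpha}{\ell_\alpha},\qquad B_\alpha=\big(b_k(u_i(\alpha))\big)_{i\le n,\,k\le d},$$

and let $B_j$ be the analogous matrix for the $j$th predictor alone.

HD-SIM selects the predictor $\hat m$ that minimizes $\min_{\|\beta\|_\infty\le M}\|Y-B_j\beta\|_n$ over $j$. It then minimizes the sum of squares subject to $\alpha_{\hat m}=1$ and $\|\alpha\|_1=t$. As in [11], when $\hat m\in\mathcal A^*$ we take $t=1/|\alpha^*_{\hat m}|$ and rescale by $\alpha^*_{\hat m}$. Thus $(\hat\alpha,\hat\beta)$ is any solution of

$$\min\|Y-B_\alpha\beta\|_n\quad\text{s.t.}\quad\|\alpha\|_1=1,\quad\alpha_{\hat m}=\alpha^*_{\hat m},\quad\|\beta\|_\infty\le M. \tag{2}$$

Following [11, A6 and Appendix C], links are compared on the knots of $\alpha^*$, so that $\|\hat f-f^*\|_{L_2(Q_n)}=\|B_{\alpha^*}\hat\beta-\mathbf f^*\|_n$.

## 3. Theoretical investigation

Assumptions A1–A7 in Appendix A are those of [11]. Assumption B′ is the curvature inequality that the proof in [11] takes from its assumption B. Define

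$$q_n=\sqrt{s\log(2p)/n}+\sqrt{d/n}.$$

**Theorem 1.** *Suppose that A1–A5, A7 and B′ hold, $d\to\infty$ and $sd^3\log(2p)=o(n)$. Let $r_n$ be any sequence with $r_n\ge d^{-2}$ and $r_n/q_n\to\infty$. Then, with probability tending to one,*

$$\|\hat\alpha-\alpha^*\|+\|\hat f-f^*\|_{L_2(Q_n)}+\|B_{\hat\alpha}\hat\beta-\mathbf f^*\|_n\lesssim r_n.$$

*In particular, all three errors are $O_p(q_n+d^{-2})$.*

The first part of the next result is Theorem 2 of [11].

**Corollary 1.** *Suppose that A1–A5, A7 and B′ hold.*

1. *If $d\to\infty$, $d=o([n\log n]^{1/4})$ and $p=o\big(\exp(ns^{-1}d^{-3}[\log n]^{-2})\big)$, then the bound of Theorem 1 holds with*
$$r_n=n^{-1/2}s^{1/2}\log n\sqrt{\log p}+n^{-1/2}\sqrt{d\log n}+d^{-2}.$$
2. *If $d\asymp n^{1/5}$ and $s\log(2p)=o(n^{2/5})$, then the errors are $O_p\big(\sqrt{s\log(2p)/n}+n^{-2/5}\big)$.*

The use of B′ needs an explanation. Assumption B is printed in [11] as a restricted eigenvalue condition on a Hessian at a single point. The proof of Lemma 2 there takes it to give quadratic growth on a neighborhood that does not shrink with $n$, which is inequality (3) below. We assume that growth inequality and do not deduce it from the Hessian. The following result shows why the theorem has to be read in this way.

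**Proposition 1.** *Suppose that A1–A5 hold and $d\to\infty$.*

1. *Assumption B, read literally, is never satisfied. Under that reading Theorem 2 of [11] holds vacuously.*
2. *If B is restricted to directions that leave one signal coefficient unchanged, then A1–A7 and B are insufficient. The stated rate can fail for a global minimizer, whatever the tuning parameter.*
3. *Under the conditions of Theorem 1, suppose that (3) holds on the whole set on which [11] uses it, and that $\epsilon_0,\epsilon_1$ are sufficiently small. Then $s$ is bounded, and $\hat\alpha$ has the same knots as $\alpha^*$ with probability tending to one.*

By part 3, nothing is lost relative to [11] by comparing links on the knots of $\alpha^*$. Assumption B′ requires (3) on a smaller set, and our proof does not use boundedness of $s$.

## 4. Conclusions

The fitted vector $B_\alpha\beta$ is linear in the spline coefficients and Lipschitz in the index values. These two properties allow the noise term to be compared with a linear Gaussian process at all scales at once, and the rate follows from a first moment bound. As in [11], the result concerns a global minimizer and a tuning parameter that depends on the true index.

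## Appendix A. Theoretical assumptions

Let $\beta^*$ minimize $\|B_{\alpha^*}\beta-\mathbf f^*\|_n$ over $\mathbb R^d$. Put

$$\mu=B_{\alpha^*}\beta^*,\qquad \Delta\alpha=\alpha-\alpha^*,\qquad\Delta\beta=\beta-\beta^*,\qquad v=v(\alpha,\beta)=B_\alpha\beta-\mu.$$

Let $\mathcal S$ consist of the pairs with $\|\alpha\|_1\le1$, $\|\beta\|_\infty\le M$ and $\alpha_m=\alpha^*_m$ for some $m\in\mathcal A^*$. All constants below are independent of $n$.

**A1.** The entries of $X$ are bounded by a constant.

**A2.** The link $f^*$ has two continuous derivatives.

**A3.** The distribution function of $Q_n$ is uniformly within $o(1/d)$ of that of a law $Q$, which has a positive continuous density on its compact support.

**A4.** The errors are independent, centered and uniformly subgaussian.

**A5.** The constant $M$ that bounds the candidate coefficients also satisfies $\|\beta^*\|_\infty\le M$.

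**A6.** Along any sequence in $\mathcal S$ with $\|v\|_n\to0$, both $\|\Delta\alpha\|$ and $\|B_{\alpha^*}\Delta\beta\|_n$ tend to zero.

**A7.** Put $D_j=\min_{\|\beta\|_\infty\le M}\|\mu-B_j\beta\|_n^2$. For some $c>0$ and all large $n$, $\min_{j\in\mathcal A^*}D_j+c\le\min_{j\notin\mathcal A^*}D_j$.

The printed assumption **B** bounds away from zero the restricted eigenvalues of the Hessian of $\|v\|_n^2$ at zero. The variables are $(\Delta\alpha,d^{-1/2}\Delta\beta)$ and the cone is $\|\Delta\alpha_{\mathcal A^{*c}}\|_1\le\|\Delta\alpha_{\mathcal A^*}\|_1$. We use the following form.

**B′.** There are constants $\kappa,\tau>0$ with two properties.

(a) $d^{-1/2}\|\gamma\|\le\kappa\|B_{\alpha^*}\gamma\|_n$ for all $\gamma\in\mathbb R^d$.

(b) With probability tending to one, every $(\alpha,\beta)\in\mathcal S$ with $\alpha_{\hat m}=\alpha^*_{\hat m}$ and $\|v\|_n\le\tau$ satisfies

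$$\|\Delta\alpha\|+d^{-1/2}\|\Delta\beta\|\le\kappa\|v\|_n. \tag{3}$$

Part (a) is the case $\Delta\alpha=0$ of B. The proof of Lemma 2 in [11] opens by taking (3) for all pairs in $\mathcal S$ with $\|v\|_n\le\tau$, which implies (b).

The left side of (3) is at most $2+2M$ on $\mathcal S$. We therefore enlarge $\kappa$ to at least $(2+2M)/\tau$ and drop the restriction $\|v\|_n\le\tau$.

## Appendix B. Proof of Theorem 1 and Corollary 1

We need two lemmas, which are proved in Appendix C. Let $Z=[\mathbf 1,X]$ and $e=\mathbf f^*-\mu$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension.

**Lemma 1.** *For $\|\alpha\|_1\le1$ and $\beta,\gamma\in\mathbb R^d$:*

(i) *$u(\alpha)=u(\alpha^*)+Z\theta_\alpha$ for a vector $\theta_\alpha$ with $\|\theta_\alpha\|_1\lesssim\|\Delta\alpha\|_1\le2\sqrt s\,\|\Delta\alpha\|$;*

(ii) *$\|B_\alpha\gamma\|_n\lesssim(1+d\|\Delta\alpha\|_1)\,d^{-1/2}\|\gamma\|$;*

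(iii) *$\|e\|_n\lesssim d^{-2}$, and $\phi_\beta$ has Lipschitz constant $\lesssim1+d\|\Delta\beta\|$.*

**Lemma 2.** *Let $x_\lambda\in\mathbb R^n$ and $y_\lambda\in\mathbb R^N$ be bounded families with $\|x_\lambda-x_{\lambda'}\|_n\lesssim\|y_\lambda-y_{\lambda'}\|$ for all $\lambda,\lambda'$. Then*

$$E\sup_\lambda(\varepsilon,x_\lambda)_n\lesssim n^{-1/2}E\sup_\lambda g^Ty_\lambda .$$

We also use the elementary fact that the largest absolute value of $N$ uniformly subgaussian variables has mean $\lesssim\sqrt{\log(2N)}$.

**Step 1: the selected predictor.** Up to a term that does not depend on $(j,\beta)$,

$$\|Y-B_j\beta\|_n^2=\|\mu-B_j\beta\|_n^2-2(\varepsilon+e,B_j\beta)_n.$$

The last term is linear in $\beta$, so its absolute value over the cube $\|\beta\|_\infty\le M$ is largest at a vertex. There are $2^dp$ choices of vertex and predictor, and $\|B_j\beta\|_n\le M$ for each. The term is therefore uniformly $O_p\big(\sqrt{(d+\log p)/n}+d^{-2}\big)=o_p(1)$. By A7, $\hat m\in\mathcal A^*$ with probability tending to one.

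Let $T$ be the deterministic set of pairs in $\mathcal S$ that satisfy (3). By the above and B′, with probability tending to one $(\alpha^*,\beta^*)$ is feasible in (2) and $(\hat\alpha,\hat\beta)\in T$. Call this event $\Omega_n$.

**Step 2: reduction to one supremum.** Put $\delta=\max(r_n,4\|e\|_n)$, so that $\delta\lesssim r_n$. For a pair in $T$, let $\rho$ be the smallest of $\delta,2\delta,4\delta,\dots$ that is at least $\|v\|_n$. Define

$$x=v/\rho^2,\qquad W=\sup_T\,(\varepsilon,x)_n .$$

We have $W\ge0$, because $(\alpha^*,\beta^*)\in T$.

On $\Omega_n$, the vector $\hat v=v(\hat\alpha,\hat\beta)$ satisfies $\|Y-\mu-\hat v\|_n\le\|Y-\mu\|_n$, that is, $\|\hat v\|_n^2\le2(\varepsilon+e,\hat v)_n$. If $\|\hat v\|_n>\delta$, then $\|e\|_n\le\|\hat v\|_n/4$ and $\hat\rho<2\|\hat v\|_n$. Hence $(\varepsilon,\hat v)_n\ge\|\hat v\|_n^2/4\ge\hat\rho^2/16$. By Markov's inequality,

$$P\big(\Omega_n,\ \|\hat v\|_n>\delta\big)\le16\,EW. \tag{4}$$

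**Step 3: the comparison.** By (3) and Lemma 1(i), every pair in $T$ satisfies

$$\|\Delta\beta\|\lesssim\sqrt d\,\rho,\qquad\|\theta_\alpha\|_1\lesssim\|\Delta\alpha\|_1\lesssim\sqrt s\,\rho. \tag{5}$$

Put $L_1=\delta^{-1}+d\sqrt s$ and $L_2=\delta^{-1}+d^{3/2}$, and attach to the pair the vector

$$y=\frac1\rho\left(L_1\frac{\Delta\beta}{\sqrt d},\ \ L_2\frac{Z\theta_\alpha}{\sqrt n},\ \ 1\right)\in\mathbb R^d\times\mathbb R^n\times\mathbb R.$$

We claim that $\|x-x'\|_n\lesssim\|y-y'\|$ for any two pairs in $T$.

If $\rho\ne\rho'$, say $\rho'\ge2\rho$, the last coordinate suffices:

$$\|x-x'\|_n\le\frac1\rho+\frac1{\rho'}\le3\Big(\frac1\rho-\frac1{\rho'}\Big)\le3\|y-y'\|.$$

If $\rho=\rho'$, write $v-v'=B_\alpha(\beta-\beta')+[\phi_{\beta'}(u(\alpha))-\phi_{\beta'}(u(\alpha'))]$, with $\phi_{\beta'}$ applied coordinatewise. Lemma 1 and (5) give

$$\|v-v'\|_n\lesssim(1+d\sqrt s\,\rho)\frac{\|\beta-\beta'\|}{\sqrt d}+(1+d^{3/2}\rho)\,\|Z(\theta_\alpha-\theta_{\alpha'})\|_n .$$

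Since $\rho\ge\delta$, the two factors in parentheses are at most $\rho L_1$ and $\rho L_2$. Division by $\rho^2$ proves the claim.

Split $g=(g_1,g_2,g_3)$ in the same way as $y$. By (5) and Hölder's inequality,

$$\sup_Tg^Ty\lesssim L_1\|g_1\|+L_2\sqrt s\,\frac{\|Z^Tg_2\|_\infty}{\sqrt n}+\frac{|g_3|}{\delta}.$$

Here $E\|g_1\|\le\sqrt d$, and $E\|Z^Tg_2\|_\infty\lesssim\sqrt{n\log(2p)}$ by A1. Lemma 2 now gives

$$EW\lesssim\frac{q_n}{\delta}+\sqrt{\frac{sd^3\log(2p)}{n}}\longrightarrow0.$$

By (4), $\|\hat v\|_n\le\delta\lesssim r_n$ with probability tending to one. Inequality (3) transfers this bound to $\|\hat\alpha-\alpha^*\|$ and $d^{-1/2}\|\hat\beta-\beta^*\|$. Lemma 1(ii) transfers it to $\|B_{\alpha^*}(\hat\beta-\beta^*)\|_n$. As $\|e\|_n\lesssim r_n$, the displayed bound of Theorem 1 follows. The $O_p$ statement holds because $r_n/(q_n+d^{-2})$ may diverge arbitrarily slowly. ∎

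**Corollary 1.** In part 1, eventually $sd^3\log p\le n/(\log n)^2$, and also $d^3=o(n)$, which covers the case $p=s=1$. Hence $sd^3\log(2p)=o(n)$. The stated $r_n$ satisfies $r_n\ge d^{-2}$ and $r_n\gtrsim q_n\sqrt{\log n}$, so Theorem 1 applies. Part 2 follows by substitution. ∎

## Appendix C. Proof of Lemmas 1 and 2

We use three textbook properties of B-splines [12, Chapters 4–6].

- (S1) The $b_k$ are nonnegative and sum to one. Within $[0,1]$, each is supported on at most four adjacent cells.
- (S2) The function $\phi_\gamma$ has Lipschitz constant $\lesssim d\|\gamma\|_\infty$.
- (S3) For $F\in C^2[0,1]$ there is a $\gamma$ with $d^2\|\phi_\gamma-F\|_\infty+d\|\phi_\gamma'-F'\|_\infty\lesssim\|F''\|_\infty$ on $[0,1]$.

**Lemma 1.** (i) The identity holds with

$$\theta_\alpha=(-a_\alpha,\alpha)/\ell_\alpha-(-a_{\alpha^*},\alpha^*)/\ell_{\alpha^*}.$$

By construction and A1,

$$|a_\alpha-a_{\alpha^*}|+|\ell_\alpha-\ell_{\alpha^*}|\le3\|X\Delta\alpha\|_\infty\lesssim\|\Delta\alpha\|_1.$$

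Both lengths are at least $\epsilon_0$, and $|a_{\alpha^*}|+\|\alpha^*\|_1\lesssim1$. Thus $\|\theta_\alpha\|_1\lesssim\|\Delta\alpha\|_1$. Finally, $\|\alpha\|_1\le\|\alpha^*\|_1$ gives the usual cone inequality $\|\Delta\alpha_{\mathcal A^{*c}}\|_1\le\|\Delta\alpha_{\mathcal A^*}\|_1\le\sqrt s\,\|\Delta\alpha\|$.

(ii) Suppose that $b_k(u_i(\alpha))\ne0$. By (i), the point $u_i(\alpha^*)\in[0,1]$ is then within $O(\|\Delta\alpha\|_1)$ of the cells that support $b_k$. This confines $X_i^T\alpha^*$ to an interval of length $\lesssim d^{-1}+\|\Delta\alpha\|_1$. By A3, the proportion of such $i$ obeys the same bound. By (S1) and Jensen's inequality,

$$\|B_\alpha\gamma\|_n^2\le\sum_k\gamma_k^2\cdot\frac1n\sum_ib_k(u_i(\alpha))\lesssim\big(d^{-1}+\|\Delta\alpha\|_1\big)\|\gamma\|^2,$$

which implies (ii).

(iii) Apply (S3) to $F(u)=f^*(a_{\alpha^*}+\ell_{\alpha^*}u)$, whose first two derivatives are bounded by A1 and A2. This gives a vector $\beta^\circ$ with $\|B_{\alpha^*}\beta^\circ-\mathbf f^*\|_n\lesssim d^{-2}$ and $\|\phi'_{\beta^\circ}\|_\infty\lesssim1$. By the definition of $\beta^*$, we get $\|e\|_n\lesssim d^{-2}$, and hence $\|B_{\alpha^*}(\beta^*-\beta^\circ)\|_n\lesssim d^{-2}$. Assumption B′(a) yields $\|\beta^*-\beta^\circ\|\lesssim d^{-3/2}$. Now apply (S2) to the last two terms of

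$$\phi_\beta=\phi_{\beta^\circ}+\phi_{\beta^*-\beta^\circ}+\phi_{\Delta\beta}.\qquad∎$$

**Lemma 2.** The Sudakov–Fernique inequality [13, Theorem 7.2.11] states that $E\sup U_\lambda\le E\sup V_\lambda$ for centered Gaussian processes with $E(U_\lambda-U_{\lambda'})^2\le E(V_\lambda-V_{\lambda'})^2$ for all $\lambda,\lambda'$. Applied to $U_\lambda=n^{-1/2}g^Tx_\lambda$ and a constant multiple of $g^Ty_\lambda$, it proves the lemma for standard Gaussian errors.

It remains to show that $Eh(\varepsilon)\lesssim Eh(g)$ for $h(z)=\sup_\lambda z^Tx_\lambda$. This is a standard argument [8, Section 4.2], which we include. Let $\sigma_i$ be independent random signs and put $H(z)=Eh(\sigma_1z_1,\dots,\sigma_nz_n)$. The function $H$ is sublinear and even in each coordinate, so it is nondecreasing in each $|z_i|$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\eta_i=|\varepsilon_i-\varepsilon_i'|$. By Jensen's inequality, $Eh(\varepsilon)\le Eh(\varepsilon-\varepsilon')=EH(\eta)$.

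By A4, for a large constant $K$ and all $z\ge0$,

$$P\big(\eta_i>K(1+z)\big)\le\sqrt{2/\pi}\,\exp\big(-(1+z)^2/2\big)\le P(|g_i|>z).$$

We can therefore couple the coordinates independently so that $\eta_i\le K(1+|g_i|)$. It follows that

$$EH(\eta)\le K\,[H(\mathbf 1)+EH(|g|)]\le K\big(\sqrt{\pi/2}+1\big)EH(|g|),$$

where the last step is Jensen's inequality with $E|g_i|=\sqrt{2/\pi}$. Since $EH(|g|)=Eh(g)$, the lemma follows. ∎

## Appendix D. Proof of Proposition 1

Nothing in this appendix is used in the proof of Theorem 1.

**Part 1.** Put $z_i=X_i^T\alpha^*$, and let $\tilde f$ be the link with coefficients $\beta^*$. The knots are fixed near $\alpha^*$ and $v(\alpha^*,\beta^*)=0$, so the quadratic form in B is

$$\frac2n\sum_i\big[\tilde f'(z_i)X_i^T\Delta\alpha+(B_{\alpha^*}\Delta\beta)_i\big]^2, \tag{6}$$

with one-sided derivatives at the end knots. Suppose that B holds. Then so does B′(a), and the proof of Lemma 1(iii) gives $\max_i|\tilde f'(z_i)-f^{*\prime}(z_i)|\to0$.

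Take $\Delta\alpha=\alpha^*$, which lies in the cone, and let the spline with coefficients $\Delta\beta$ approximate $-zf^{*\prime}(z)$ uniformly. Then (6) tends to zero, while Lemma 1(ii) gives

$$d^{-1/2}\|\Delta\beta\|\gtrsim\|B_{\alpha^*}\Delta\beta\|_n\to\|zf^{*\prime}(z)\|_{L_2(Q)}.$$

This contradicts B unless $f^{*\prime}=0$ almost everywhere under $Q$. In that case (6) tends to zero when $\Delta\beta=0$ and $\Delta\alpha$ is a unit coordinate vector supported in $\mathcal A^*$, which again contradicts B.

**Part 2.** Let $d-3$ be odd and put $h=1/(d-3)$. Let $\omega$ be the cubic spline that equals $\pm(6\xi^2-4\xi^3-1)$ on successive cells, where $\xi\in[0,1]$ is the position within the cell and the signs alternate, starting with plus. It has period $2h$ and range $[-1,1]$, with $\omega(0)=-1$ and $\omega(1)=1$.

Put $f_0(w)=w+2h\omega(w)$. Let $z$ be uniform on $[0,1]$. Given $z$, choose $w$ uniformly among the solutions of $f_0(w)=z$ in $[0,1]$, and put $\zeta=\omega(w)=(z-w)/(2h)$. Solutions exist and lie in $[z-2h,z+2h]$, so there are at most 18 of them. The construction has three properties.

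- For $z\in[2h,1-2h]$, each cell inside $[z-2h,z+2h]$ contains a solution. Two solutions are thus at least $h$ apart, and $\operatorname{Var}(\zeta\mid z)\gtrsim1$.
- On the same range, the conditional law of $\zeta$ is $2h$-periodic in $z$.
- On $[2h,1-2h]$, the density of $w$ is at least $|f_0'|/18=|1\pm24\xi(1-\xi)|/18$. Hence, as $d\to\infty$, uniformly bounded functions of $w$ that tend to zero in mean square also tend to zero in $L_2[0,1]$.

Take the predictors $(2z-\zeta/2,\ \zeta/2,\ 0)$, with $\alpha^*=(1/2,1/2,0)$, $f^*(z)=z$, zero errors and a large $M$. The true index is $z$.

For each $d$, choose design points with $z=f_0(w)$ and $\zeta=\omega(w)$, including $z=0$ and $z=1$, whose empirical law converges to the law above. For fixed $d$, the functions averaged in A6, A7 and (6), the last over unit directions, are uniformly bounded and equicontinuous. Thus, if $d$ grows slowly enough, A3 and the growth conditions hold, the rate in Corollary 1(1) is $r_n\asymp d^{-2}$, and the remaining assumptions can be checked with expectations.

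*Assumption A7.* The first predictor, with the link $u\mapsto u/2$, has squared error at most $1/16$. By periodicity, $\operatorname{Cov}(z,F(\zeta))=O(h)$ uniformly over $|F|\le M$. The other two predictors therefore have squared error at least $1/12-o(1)$.

*The restricted form of B.* One of $\Delta\alpha_1,\Delta\alpha_2$ is zero. Call the other $c$, so that $|\Delta\alpha_3|\le|c|$. Conditioning on $z$ shows that (6) is $\gtrsim c^2$. The triangle inequality and the standard bound $\|\phi_\gamma\|_{L_2[0,1]}\gtrsim d^{-1/2}\|\gamma\|$ then show that it is also $\gtrsim\|\Delta\beta\|^2/d$.

*Assumption A6.* The index of a pair in $\mathcal S$ equals $\psi(w)=c_1w+c_2\omega(w)$, where

$$c_1=2\alpha_1\in[-1,1],\qquad c_2=(\alpha_2-\alpha_1)/2+4h\alpha_1.$$

Let $F$ be its link. If $\|v\|_n\to0$, the third property gives $\int_0^1(F(\psi(w))-w)^2dw\to0$.

Suppose that $|c_2|\ge\eta$ along a subsequence, for some $\eta\in(0,1)$. On every cell inside $[0,\eta/2]$, the function $\psi$ crosses $[-\eta/2,\eta/2]$ at speed $\lesssim1/h$. For both $J=[0,\eta/8]$ and $J=[3\eta/8,\eta/2]$, it follows that

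$$\int_J(F(\psi(w))-w)^2dw\gtrsim\eta\int_{-\eta/2}^{\eta/2}\operatorname{dist}(F(u),J)^2du.$$

The two right sides have sum $\gtrsim\eta^4$, which is a contradiction. Hence $c_2\to0$, and the constraints in $\mathcal S$ force $\alpha\to\alpha^*$.

Eventually, then, the knots are those of $\alpha^*$, and $\int_0^1(F(\psi)-\psi)^2dw\to0$. For large $n$, each $u$ in a fixed compact subinterval of $(0,1)$ has $\gtrsim1+|c_2|/h$ preimages under $\psi$. Indeed, it has at least one, and it has one inside every cell on which $|c_1w-u|<|c_2|$. Also $|\psi'|\lesssim1+|c_2|/h$. A change of variables and the bound $|F|\le M$ give $\int_0^1(F(u)-u)^2du\to0$. This verifies A6.

*Failure of the rate.* Here $\hat m=1$ for large $n$. For a tuning parameter $t$, the rescaled constraints are $\alpha_1=1/2$ and $|\alpha_2|+|\alpha_3|=(t-1)/2$. If $(t-1)/2<1/2-4h$, every feasible $\alpha$ is more than $4h$ away from $\alpha^*$. Otherwise some feasible $\alpha$ has $\alpha_2=1/2-4h$. Its index is $w$, it uses the knots of $\alpha^*$, and the link $f_0$ fits the data exactly. It is therefore a global minimizer. In both cases the error is at least $4h\asymp d^{-1}$, which is not $O(r_n)$.

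**Part 3.** Let $\epsilon_0$ and $\epsilon_1$ be less than one eighth of the diameter of the support of $Q$. Choose $m\in\mathcal A^*$ with the smallest value of $c=|\alpha^*_m|$, so that $c\le1/s$. Form $\alpha$ by halving every coefficient of $\alpha^*$ except the $m$th. Then $(\alpha,\beta^*)\in\mathcal S$ and $\|2X\alpha-X\alpha^*\|_\infty\lesssim c$.

If $s$ and $n$ are large, neither knot convention affects $\alpha$. Standardization removes the factor two, so $\|u(\alpha)-u(\alpha^*)\|_\infty\lesssim c$. By (3) and Lemma 1(iii),

$$c\sqrt{s-1}/2\le\|\Delta\alpha\|\le\kappa\|v(\alpha,\beta^*)\|_n\lesssim c.$$

Thus $s$ is bounded. Theorem 1 now gives $\|X(\hat\alpha-\alpha^*)\|_\infty\lesssim\sqrt s\,\|\hat\alpha-\alpha^*\|=o_p(1)$, so $\hat\alpha$ uses the knots of $\alpha^*$ with probability tending to one. ∎

## References

[1] P. Alquier, G. Biau, Sparse single-index model, J. Mach. Learn. Res. 14 (2013) 243–280.

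[2] F. Balabdaoui, C. Durot, H. Jankowski, Least squares estimation in the monotone single index model, Bernoulli 25 (2019) 3276–3310.

[3] P.L. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005) 1497–1537.

[4] P. Bickel, Y. Ritov, A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705–1732.

[5] S. Chevet, Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$, Séminaire sur la Géométrie des Espaces de Banach (1977–1978), Exp. 19, École Polytechnique.

[6] R. Dai, H. Song, R.F. Barber, G. Raskutti, Convergence guarantee for the sparse monotone single index model, Electron. J. Stat. 16 (2022), arXiv:2105.07587.

[7] A.K. Kuchibhotla, R.K. Patra, Efficient estimation in single index models through smoothing splines, Bernoulli 26 (2020) 1587–1618.

[8] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

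[9] A. Maurer, A chain rule for the expected suprema of Gaussian processes, arXiv:1411.2635, 2014.

[10] M. Neykov, J.S. Liu, T. Cai, $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs, J. Mach. Learn. Res. 17 (2016), arXiv:1511.08102.

[11] P. Radchenko, High dimensional single index models, J. Multivariate Anal. 139 (2015) 266–282.

[12] L. Schumaker, Spline Functions: Basic Theory, Wiley, 1981.

[13] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
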